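# A Sharp Analysis of Linear Separation by Random Features: Fixed Data, Arbitrary Labels, and the Exact Width–Margin Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many random features are needed to make a given labeled data set linearly separable. To leading order, this number equals the statistical dimension of a cone built from the labels and the kernel matrix, and it can be estimated by solving one quadratic program. A similar formula gives the width needed to reach any prescribed margin. The data are deterministic and the labels are arbitrary. The one geometric assumption covers, for instance, $n$ random points on the sphere of $\mathbb R^p$ with $n$ any polynomial in $p$. The error is small relative to the critical width itself, even when that width is only polylogarithmic in $n$. Earlier exact results required random inputs, a parametric label model and a width proportional to $n$.

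## 1 Introduction

A layer of random neurons followed by a linear classifier [21] begins to fit its training set at some critical width. This width is the interpolation threshold of the classification problem. For least squares, the threshold comes from counting equations. For classification it depends on the labels and can be far below the sample size.

Two kinds of results are available. Those that apply to a given data set provide sufficient widths, up to constants or logarithms at best. Those that are exact require a specific random model for the inputs and labels. To our knowledge, the exact threshold of a given data set has remained unknown.

Let $x_1,\dots,x_n\in\mathbb R^p$ have labels $y\in\{\pm1\}^n$, with $n\ge3$ and both labels present. Draw independent weights $w_1,w_2,\dots\sim\mathcal N(0,I_p)$ and fix an activation $\sigma$. The best margin at width $N$, and the width needed to exceed a margin $\kappa\ge0$, are
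$$\kappa_N=\max_{\|\beta\|\le1,\ b\in\mathbb R}\ \min_{a\le n}\ y_a\Big(b+\sum_{i=1}^N\beta_i\,\sigma(w_i^\top x_a)\Big),\qquad N_\kappa=\min\{N:\kappa_N>\kappa\}.$$
Thus $N_0$ is the first width at which the data are strictly separable.

Each neuron gives a vector $f^{(i)}=(y_a\sigma(w_i^\top x_a))_{a\le n}$. These are independent copies of a vector $f\in\mathbb R^n$, and $K=\mathbb E[ff^\top]$ is the kernel matrix signed by the labels. Let $F_N$ be the matrix with rows $f^{(1)},\dots,f^{(N)}$. The minimax theorem gives
$$\kappa_N=\min\{\|F_Nu\|:u\in\mathcal C_y,\ \mathbf 1^\top u=1\},\qquad \mathcal C_y=\{u\ge0:\ y^\top u=0\}.\tag{1}$$
Separation therefore occurs when the hyperplanes $(f^{(i)})^\perp$ have cut the cone $\mathcal C_y$ down to $\{0\}$.

### 1.1 Warm-up: Gaussian Features and the Statistical Dimension

Write $\|u\|_K^2=u^\top Ku$ and let $g\sim\mathcal N(0,K)$. For a closed convex cone $\mathcal C$, set
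$$\delta(\mathcal C)=\mathbb E\max_{u\in\mathcal C}\big(2g^\top u-\|u\|_K^2\big)=\mathbb E\Big(\max_{u\in\mathcal C,\ \|u\|_K\le1}g^\top u\Big)^2.$$
This is the statistical dimension of $K^{1/2}\mathcal C$. If $f$ were Gaussian, rotation invariance and conic integral geometry would show that about $\delta(\mathcal C)$ hyperplanes are needed [2]. The corresponding quantity at margin $\kappa$ is
$$\delta_\kappa=\mathbb E\max_{u\in\mathcal C_y}\big(2(g+\kappa\mathbf 1)^\top u-\|u\|_K^2\big).\tag{2}$$
For $K=I_n$ and no intercept, it equals $n\,\mathbb E(\xi+\kappa)_+^2$ with $\xi\sim\mathcal N(0,1)$. This is Gardner's formula [10], and at $\kappa=0$ it is Cover's value $n/2$ [8].

An actual random feature is far from Gaussian. It is a function of only $p$ variables, and when $n\gg p^2$ a projection $f^\top u$ can be non-Gaussian even for a well-spread $u$. We show that (2) is nevertheless the correct answer.

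### 1.2 Our Main Contributions

1. We prove that each random feature lowers the statistical dimension of the remaining cone by one on average. This locates the point at which the cone vanishes (Theorem 1). The proof needs neither independent coordinates nor a central limit theorem.
2. We deduce that $N_\kappa=(1+o(1))\delta_\kappa$ for every $\kappa\ge0$, once $\delta_\kappa$ exceeds a power of $\log n$ (Theorems 2 and 3). This holds for deterministic high-dimensional data and for every labeling.
3. We obtain a lower bound of order $(\text{kernel margin})^{-2}$ on the width for each such data set (Proposition 1). We also show that the formula can fail in low dimension.

### 1.3 Related Work

**Separation by random layers.** Margin arguments show that a dimension of order $\log n/(\text{margin})^2$ suffices [3]. Dirksen, Genzel, Jacques and Stollenwerk [9] formulate the separation problem for random networks and give sufficient widths in terms of the geometry of the classes. More recent sufficient conditions appear in [5, 14]. These works allow data that we exclude, but they do not identify the threshold.

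**Exact asymptotics with random data.** The separability threshold for Gaussian covariates is due to Candès and Sur [6]. For random features with $n\asymp p\asymp N$, it is described by a Gaussian equivalent model [11, 19]. That model is justified in [12, 18] for Gaussian inputs and labels that depend on a linear projection. At the scale $n\asymp N\asymp p^2$, the equivalence can fail and must be corrected [25]. These works replace the feature vector of each *sample* by a Gaussian vector. We replace the vector of each *neuron*, and for the margin this remains valid at all polynomial scales.

**Conic phase transitions.** For Gaussian features, formulas of the type (2) appear in [2, 4] and, through the replica method, in [23]. Oymak and Tropp [20] prove universality for general cones when the matrix has independent entries and the statistical dimension is proportional to $n$. Independent rows are studied in [1], also in a proportional regime. Theorem 1 is restricted to sections of the orthant, but it allows strongly dependent entries and $\delta(\mathcal C)\ll n$.

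**Random matrix theory with fixed data.** Louart, Liao and Couillet [15] and Liao, Couillet and Mahoney [13] analyze random feature ridge regression on deterministic data. They remove one weight vector from the resolvent and apply concentration of quadratic forms. Lemma 3 uses this technique, with the added difficulty that the resolvent lives on an active set that depends on the removed neuron. Conditions on Hadamard powers of the Gram matrix, like ours, are used in [24].

### 1.4 Organization of the Paper

Section 2 states the results, Section 3 discusses their consequences and limits, and Section 4 concludes. The proofs are in Appendices A–D, and Appendix E lists the standard tools they use. We write $\|\cdot\|$ for the Euclidean or operator norm. A vector is $s$-sparse if it has at most $s$ nonzero entries. The constants $c,C>0$ depend only on the constants in the assumptions and may change from line to line.

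## 2 Main Technical Results

Let $\bar x_a=x_a/\|x_a\|$ and $G_{ab}=\bar x_a^\top\bar x_b$.

**Assumption 1.**

1. The norms $\|x_a\|$ lie in a fixed interval $[r_-,r_+]\subset(0,\infty)$.
2. For some fixed integer $D\ge1$, we have $\max_a\sum_{b\ne a}|G_{ab}|^D\le1/2$.
3. The activation $\sigma$ is fixed and not affine. It is the sum of a Lipschitz function and a finite linear combination of steps $\mathbf 1\{t\ge t_j\}$.

**Remark 1.** Item 2 holds if $\max_{a\neq b}|G_{ab}|\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$. It therefore holds with high probability for $n\le p^k$ independent uniform points on the sphere or the hypercube, for any fixed $k$. It also holds for deterministic data with $\|G\|=O(1)$ and $\max_{a\neq b}|G_{ab}|\le1-\varepsilon$. Item 3 includes ReLU, tanh, cosine and threshold units.

### 2.1 Deterministic Equivalent for a Randomly Cut Cone

Our first result uses only three properties of the features.

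**Definition 1.** A random vector $f\in\mathbb R^n$ with $K=\mathbb E[ff^\top]$ is *regular*, with constants $\gamma\in(0,1]$, $\zeta\in(0,1/3]$ and $(B_q)$, if the following hold for all $s\ge1$.

- **(R1)** $K\succeq\gamma I_n$, and $\mathbb E\exp(\gamma f_a^2)\le2$ for all $a$.
- **(R2)** If $0\preceq J\preceq I_n$ has at most $s$ nonzero rows, then $\mathbb P(|f^\top Jf-\operatorname{tr}KJ|>s^{1-\zeta})\le\gamma^{-1}e^{-s^\zeta}$.
- **(R3)** If $u$ is $s$-sparse and $q$ is even, then $\|f^\top u\|_{L^q}\le B_q\,s^{1/q}\|u\|_K$.

Given independent copies of $f$, let $N(\mathcal C)$ be the least $N$ with $\mathcal C\cap\ker F_N=\{0\}$.

**Theorem 1 (Number of cuts).** *Let $f$ be regular. There are $A,c>0$, depending only on its constants, with the following property. Let $\mathcal C=\mathbb R^n_+\cap L$, where $L$ is a subspace of codimension $r$. For every $d\ge\max\{\delta(\mathcal C)+r,\ A\log^An\}$,*
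$$\mathbb P\big(|N(\mathcal C)-\delta(\mathcal C)|\le d^{1-c}\big)\ge1-d^{-c}.$$

*Proof.* See Appendix A.

**Remark 2.** The mechanism is as follows. Let $u$ be the maximizer in the definition of $\delta(\mathcal C)$, and let $J$ be its Jacobian in $g$. If the support of $u$ did not move, imposing $f^\top u=0$ would lower the maximum by $(f^\top u)^2/(f^\top Jf)$. The numerator has mean $\delta(\mathcal C)$, and the denominator concentrates around $\delta(\mathcal C)$.

The support does move, which makes $J$ depend on $f$. Lemma 2 shows that rare events for the support stay rare under this perturbation. The cost in that lemma is governed by the size of the support, whereas the usual Gaussian change of measure would pay for all $n$ coordinates.

### 2.2 Asymptotic Separation Threshold

**Theorem 2 (Separation threshold).** *Under Assumption 1 there are $A,c>0$, depending only on $\sigma,r_\pm,D$, such that for all labels and all $d\ge\max\{\delta_0,\ A\log^An\}$,*
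$$\mathbb P\big(|N_0-\delta_0|\le d^{1-c}\big)\ge1-d^{-c}.$$
*In particular, $N_0/\delta_0\to1$ in probability as $n\to\infty$ whenever $\delta_0\ge A\log^An$.*

*Proof.* See Appendix B.

**Remark 3.** The probability is over the weights alone, and the dimension $p$ does not appear. Gaussian concentration shows that the maximum in (2) has standard deviation $O(1+\sqrt{\delta_\kappa})$. One draw of $g$ and one quadratic program therefore estimate the threshold to leading order.

### 2.3 Asymptotic Margin

**Theorem 3 (Width–margin trade-off).** *Under Assumption 1 there are $A,c>0$, depending only on $\sigma,r_\pm,D$, such that for all labels, all $\kappa>0$ and all $d\ge\max\{\delta_\kappa,\ A\log^An\}$,*
$$\mathbb P\big(|N_\kappa-\delta_\kappa|\le d^{1-c}\big)\ge1-d^{-c}.$$

*Proof.* See Appendix C.

**Remark 4.** The margin $\kappa$ may depend on $n$ in any way, so the theorem covers the whole range from the threshold to the infinite-width limit. Theorems 2 and 3 also hold without an intercept. One drops the constraint $y^\top u=0$ throughout, and the proofs are unchanged.

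## 3 Additional Discussion and Results

### 3.1 Comparison with the Kernel Margin

The margin of the kernel support vector machine is
$$\kappa_\infty=\min\{\|u\|_K:u\in\mathcal C_y,\ \mathbf 1^\top u=1\}.$$

**Proposition 1.** *Under Assumption 1,*
$$c\,\kappa_\infty^{-2}\le\delta_0\le C\,\kappa_\infty^{-2}\log n.$$
*If the $x_a$ have equal norms and each class has at least $m$ points, then $\kappa_\infty^{-2}\ge c\,m^{1/D}$.*

*Proof.* See Appendix D.

Combined with Theorem 2, this shows that the classical sufficient width is necessary up to the factor $\log n$, on every admissible data set whose $\kappa_\infty^{-2}$ exceeds a suitable power of $\log n$. For normalized data, the condition $\delta_0\ge A\log^An$ is automatic once each class has more than a suitable power of $\log n$ points.

### 3.2 Failure in Low Dimension

Item 2 of Assumption 1 cannot simply be dropped. Take ReLU features, and place $x_a$ on the unit circle at angle $\pi a/(2n)$, with alternating labels.

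Between two kinks, the network has the form $b+b_1\cos\theta+b_2\sin\theta$, so it changes sign at most twice. A separating network must therefore have a kink in each of $\lfloor n/4\rfloor$ disjoint arcs spanned by four consecutive points. Each neuron puts a kink in at most one of these arcs, and in any given arc with probability $3/(2n)$. By the coupon collector bound, $N_0\ge c\,n\log n$ with probability tending to one. On the other hand, $\delta_0\le n$.

## 4 Conclusion

For high-dimensional data, the kernel matrix and the labels determine to leading order the width at which random features separate the data, and the width at which they reach any given margin. The exponents in the error terms have not been optimized. We have not treated random biases in the hidden layer, data with many strongly correlated neighbors per point, or the test error of the resulting classifier.

## A Proof of Theorem 1

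Set $\Lambda=d^{\zeta/20}$. By taking $A$ large, we may assume that $\log n\le\Lambda^{1/4}$ and that $d$ exceeds any given constant.

We first replace the linear constraints by a quadratic penalty. For $Q\succeq K$, let
$$V_Q(z)=\max_{u\ge0}\big(2z^\top u-u^\top Qu\big),$$
with maximizer $u(z)$ and support $S(z)$. The optimality conditions read
$$S(z)=S\iff Q_{SS}^{-1}z_S>0\ \text{ and }\ z_a\le Q_{aS}Q_{SS}^{-1}z_S\ \text{ for all }a\notin S.\tag{3}$$
Let $J_S$ be $Q_{SS}^{-1}$ padded with zeros. The map $u(\cdot)$ is continuous and equals $J_Sz$ on the convex cell (3). The function $V_Q$ is convex with gradient $2u(z)$, and $V_Q(z)=z^\top u(z)=u(z)^\top Qu(z)$.

Since $J_S\preceq Q^{-1}\preceq K^{-1}$, the eigenvalues of $KJ_S$ lie in $[0,1]$, and $\|J_S\|\le1/\gamma$. The eigenvalues of $(Q-K)J_S$ also lie in $[0,1]$, so
$$|S|=\operatorname{tr}QJ_S\le\operatorname{tr}KJ_S+\operatorname{rank}(Q-K).\tag{4}$$

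The first lemma is a penalized version of the concentration of conic intrinsic volumes [2, 16].

**Lemma 1 (Size of the support).** *Suppose that $\operatorname{rank}(Q-K)\le3d$ and $\Delta:=\mathbb EV_Q(g)\le2d$. Put $V=V_Q(g)$ and $\chi=\operatorname{tr}KJ_{S(g)}$. Then $\mathbb EV^4\le Cd^4$,*
$$\mathbb P\big(|V-\Delta|+|\chi-\Delta|>2d^{2/3}\big)\le Ce^{-cd^{1/3}},$$
*and $\mathbb P(|S(g)|\ge s)\le2e^{-s/50}$ for all $s\ge100d$.*

*Proof.* Write $g=K^{1/2}\xi$ with $\xi$ standard Gaussian. Then $\sqrt V=\max\{g^\top u:u\ge0,\ u^\top Qu\le1\}$ is $1$-Lipschitz in $\xi$. Gaussian concentration gives the moment bound, as well as
$$\mathbb P(|V-\Delta|>d^{2/3}/2)\le2e^{-cd^{1/3}},\qquad \mathbb P(V>s/8)\le e^{-s/50}\quad(s\ge100d).$$

For $|\lambda|\le1/2$, the map $\xi\mapsto\xi+\lambda K^{1/2}u(K^{1/2}\xi)$ is the identity plus a strict contraction, hence a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
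$$\mathbb E\Big[\det\big(I+\lambda KJ_{S(g)}\big)\,e^{-\lambda V-\lambda^2\|u(g)\|_K^2/2}\Big]=1.$$
Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\|u(g)\|_K^2\le V$, we obtain
$$\mathbb E\exp\big(\lambda(\chi-V)-\lambda^2(\chi+V)\big)\le1.\tag{5}$$

Take $\lambda=\pm\lambda_0$ with $\lambda_0=d^{-1/3}/20$. By Markov's inequality, $|\chi-V|\le\lambda_0(\chi+V+d)$ except with probability $2e^{-\lambda_0^2d}$. When also $V\le3d$, this gives $\chi\le4d$, and then $|\chi-V|\le d^{2/3}/2$. The second claim follows.

Finally, suppose $|S(g)|\ge s\ge100d$ and $V\le s/8$. By (4), $\chi/4-3V/4\ge s/8$. By (5) with $\lambda=1/2$, this has probability at most $e^{-s/8}$. ∎

The next lemma is the main step. Its thinning argument follows Clarkson and Shor [7].

**Lemma 2 (Rare supports remain rare).** *Let $Q\succeq K$, and let $v\in\mathbb R^n$ satisfy $\|v\|_\infty^2\log n\le\gamma$. Let $s\ge1$, and let $\mathcal E$ be any family of sets of size at most $s$. Then*
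$$\mathbb P\big(S(g+v)\in\mathcal E\big)\le e^{C\|v\|_\infty^2s\log n}\,\mathbb P\big(S(g)\in\mathcal E\big)^{1/2}+e^{-s}.$$

*Proof.* By (R1), we can write $g=g_0+\sqrt\gamma\,\xi$, where $\xi$ is standard Gaussian and independent of $g_0$. By Jensen's inequality, it suffices to prove the bound conditionally on $g_0$.

Set $\mu=(g_0+v)/\sqrt\gamma$ and $b=v/\sqrt\gamma$. For $j\in\{-1,0,1\}$, let $P_j$ be the law of $(S(z),z_{S(z)})$ when $z\sim\mathcal N(\mu+jb,I_n)$. The support is invariant under positive scaling of $z$. Hence it has the law of $S(g+v)$ under $P_0$, and that of $S(g)$ under $P_{-1}$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. By (3), $P_j$ has the following density with respect to counting measure in $S$ and Lebesgue measure in $z_S$:
$$p_j(S,z_S)=\mathbf 1\{Q_{SS}^{-1}z_S>0\}\prod_{a\in S}\varphi(z_a-\mu_a-jb_a)\prod_{a\notin S}\Phi(\theta_a-jb_a).$$
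Here $\theta_a=Q_{aS}Q_{SS}^{-1}z_S-\mu_a$. With $h=-\log\Phi$, it follows that $p_0^2=p_1\,p_{-1}\,e^R$, where
$$R=\sum_{a\in S}b_a^2+\sum_{a\notin S}\big[h(\theta_a+b_a)+h(\theta_a-b_a)-2h(\theta_a)\big].$$

*Bounding $R$.* We have $0<h''<1$ everywhere, and $h''(x)\le2(x+1)\varphi(x)$ for $x\ge0$. We claim that
$$h''(x)\le C\big(\bar\Phi(\theta)\log n+1/n\big)\quad\text{whenever }|x-\theta|\le(\log n)^{-1/2}.$$
There are three cases.

- If $\theta\le1$, use $h''<1$.
- If $1<\theta\le1+3\sqrt{\log n}$, use $\varphi(x)\le e^4\varphi(\theta)\le e^4(1+\theta)\bar\Phi(\theta)$.
- If $\theta$ is larger, then $x\ge3\sqrt{\log n}$ and $h''(x)\le C/n$.

Setting $H=\sum_{a\notin S}\bar\Phi(\theta_a)$, we conclude that
$$R\le C\|b\|_\infty^2\,(1+|S|+H)\log n.$$

*Bounding $H$.* Draw $z\sim\mathcal N(\mu,I_n)$, delete each index independently with probability $1/2$, and solve the program on the remaining indices. By (3), the resulting pair $(S,z_S)$ has density
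$$\tilde p=p_0\,2^{-|S|}\prod_{a\notin S}\frac{1+\Phi(\theta_a)}{2\Phi(\theta_a)}\ \ge\ p_0\,2^{-|S|}e^{H/3}.$$
The inequality holds because each factor is at least $1+\bar\Phi(\theta_a)/2$. Since $\tilde p$ integrates to one,
$$P_0(|S|\le s,\ H>6s)\le2^se^{-2s}\le e^{-s}.$$

On the set $\{S\in\mathcal E,\ H\le6s\}$ we have $p_0\le e^{C\|b\|_\infty^2s\log n}\sqrt{p_1p_{-1}}$. Integrating over this set and applying Cauchy–Schwarz completes the proof. ∎

**Lemma 3 (One cut).** *Let $\mathcal C=\mathbb R_+^n\cap L$ with $\operatorname{codim}L\le3d$ and $d/\Lambda\le\delta(\mathcal C)\le d$. The decrement $Y=\delta(\mathcal C)-\delta(\mathcal C\cap f^\perp)$ satisfies*
$$|\mathbb EY-1|\le1/\Lambda,\qquad\mathbb EY^2\le\Lambda^7.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $L^\perp$. For $\rho\in(0,1]$, put $Q=K+\Pi/\rho$ and $Q'=Q+ff^\top/\rho$.

As $\rho\downarrow0$, the value $V_Q(z)$ decreases to $\max_{u\in\mathcal C}(2z^\top u-\|u\|_K^2)$, and $u(z)$ converges to the corresponding maximizer. Indeed, $u(z)$ stays bounded, and its limit points are feasible and optimal. The same holds for $Q'$ and $\mathcal C\cap f^\perp$. All these values are dominated by $z^\top K^{-1}z$. For small $\rho$ we thus have $d/\Lambda\le\Delta\le2d$, and Lemma 1 applies. The estimates below are uniform in such $\rho$.

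Take $g$ independent of $f$, and define
$$\ell=f^\top u(g),\qquad \psi(t)=f^\top J_{S(g-tf)}f,\qquad Z=V_Q(g)-V_{Q'}(g).$$
Since $-x^2/\rho=\min_t(\rho t^2-2tx)$, the minimax theorem gives $Z=-\min_t\Psi(t)$, where
$$\Psi(t)=V_Q(g-tf)-V_Q(g)+\rho t^2=-2t\ell+\rho t^2+2\int_0^t(t-t')\psi(t')\,dt'.\tag{6}$$
The second equality holds because a line meets each convex cell (3) in an interval.

*Step 1: the curvature $\psi$ is close to $\Delta$.* For a large constant $C_1$, let
$$\mathcal E_f=\{S:\ |S|\le100d,\ |f^\top J_Sf-\Delta|>C_1d^{1-\zeta}\}.$$
Since $S(g)$ is independent of $f$, Lemma 1 and (R2) give $\mathbb P(S(g)\in\mathcal E_f)\le Ce^{-cd^\zeta}$.

Let $T=4\Lambda^2/\sqrt d$ and fix $|t|\le T$. On the event $\|f\|_\infty\le\Lambda$, condition on $f$ and apply Lemma 2 with $v=-tf$. Here $\|v\|_\infty^2\log n\le16\Lambda^7/d$. Averaging over $f$ with Jensen's inequality gives
$$\mathbb P\big(\|f\|_\infty\le\Lambda,\ S(g-tf)\in\mathcal E_f\big)\le Ce^{C\Lambda^7-cd^\zeta}+e^{-100d}.$$

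Next, for each integer $s>100d$, apply Lemma 2 to the family of all sets of size $s$. By the last claim of Lemma 1, the resulting bounds sum to at most $Ce^{-cd}$. Since $d^\zeta=\Lambda^{20}$, we obtain
$$\mathbb P\big(\|f\|_\infty\le\Lambda,\ |\psi(t)-\Delta|>C_1d^{1-\zeta}\big)\le Ce^{-c\Lambda^{20}}.$$

On $\{\|f\|_\infty\le\Lambda\}$ we always have $0\le\psi(t)\le n\Lambda^2/\gamma\le e^{2\Lambda}$. By (R1), $\mathbb P(\|f\|_\infty>\Lambda)\le2ne^{-\gamma\Lambda^2}$. Fubini's theorem and Markov's inequality now show that, with probability at least $1-d^{-10}$,
$$\int_{-T}^T|\psi(t)-\Delta|\,dt\le3C_1Td^{1-\zeta}.\tag{7}$$

*Step 2: minimizing $\Psi$.* By Lemma 1, and by (R3) with a fixed even $q\ge220/\zeta$, we have $|\ell|\le\Lambda\sqrt d$ with probability at least $1-Cd^{-10}$. Let $\mathcal G$ be the event that this bound and (7) both hold. On $\mathcal G$, (6) gives
$$\sup_{|t|\le T}\big|\Psi(t)-(t^2\Delta-2t\ell)\big|\le CT^2d^{1-\zeta}\le C\Lambda^{-16}.$$
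The quadratic $t^2\Delta-2t\ell$ is minimized at $\ell/\Delta\in[-T/4,T/4]$. At $t=\pm T$, it is at least $T^2\Delta/2\ge8\Lambda^3$. Thus $\Psi(\pm T)>0=\Psi(0)$, and by convexity $\Psi$ attains its minimum in $[-T,T]$. Therefore
$$|Z-\ell^2/\Delta|\le C\Lambda^{-16}\quad\text{and}\quad Z\le2\Lambda^3\qquad\text{on }\mathcal G.$$

*Step 3: expectations.* We always have $0\le Z\le V$. By (R3) and Lemma 1, $\mathbb E\ell^4\le C\,\mathbb E[|S(g)|V^2]\le Cd^3$. By Cauchy–Schwarz, the event $\mathcal G^c$ contributes $O(1/d)$ to each of $\mathbb EZ$, $\mathbb EZ^2$ and $\mathbb E\ell^2/\Delta$. Since $\mathbb E\ell^2=\mathbb E\|u(g)\|_K^2$,
$$\mathbb EZ=\frac{\mathbb E\|u(g)\|_K^2}{\Delta}+O(\Lambda^{-16}),\qquad \mathbb E\big(\mathbb E[Z\mid f]\big)^2\le\mathbb EZ^2\le C\Lambda^6.$$
As $\rho\downarrow0$, both the numerator and the denominator tend to $\delta(\mathcal C)$. Also, $\mathbb E[Z\mid f]$ lies in $[0,2d]$ and tends to $Y$. Dominated convergence concludes the proof. ∎

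A cone of small statistical dimension is removed by a small-ball argument, as in [17].

**Lemma 4 (The last cuts).** *Let $\mathcal C=\mathbb R_+^n\cap L$ with $\operatorname{codim}L\le3d$ and $\delta(\mathcal C)\le d/\Lambda$. For $k=\lceil d\Lambda^{-1/4}\rceil$, we have $\mathbb P(N(\mathcal C)>k)\le C\Lambda^{-1/30}$.*

*Proof.* If $\mathcal C\cap\ker F_k\ne\{0\}$, this cone has an extreme ray, which has at most $3d+k+1\le5d$ nonzero entries. It therefore suffices to show that $F_ku\neq0$ on
$$\mathcal T=\{u\in\mathcal C:\ \|u\|_K=1,\ u\text{ is }5d\text{-sparse}\}.$$
We may assume $\mathcal T$ is nonempty. Let $\epsilon=\Lambda^{-1/3}$. By Sudakov's inequality, $\mathcal T$ contains an $\epsilon$-net for $\|\cdot\|_K$ whose log-cardinality is at most $C\delta(\mathcal C)/\epsilon^2\le Cd\Lambda^{-1/3}$.

For $u\in\mathcal T$, the Paley–Zygmund inequality and (R3), with a large fixed $q$, give
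$$\mathbb P(|f^\top u|\ge1/2)\ge\tfrac9{16}B_q^{-4}(5d)^{-4/q}\ge\alpha:=\Lambda^{-1/20}.$$
By Chernoff's bound, $\|F_ku\|_1\ge\alpha k/4$ except with probability $e^{-\alpha k/8}$. Since $\alpha k\ge d\Lambda^{-3/10}$, this holds on the whole net except with probability $e^{-\alpha k/16}$.

Let $U$ be the supremum of $\|F_kv\|_1$ over $10d$-sparse $v$ with $\|v\|_K\le1$. Such vectors satisfy $\|v\|_1\le C\sqrt d$. With independent random signs $e_i$, symmetrization, contraction and (R1) give
$$\mathbb EU\le k+C\sqrt d\ \mathbb E\Big\|\sum_{i\le k}e_if^{(i)}\Big\|_\infty\le k+C\sqrt{dk\log n}\le Ck\Lambda^{1/4}.$$
By Markov's inequality, $\epsilon U<\alpha k/4$ except with probability $C\Lambda^{-1/30}$. On these two events, $\|F_ku\|_1\ge\alpha k/4-\epsilon U>0$ for all $u\in\mathcal T$. ∎

**End of the proof of Theorem 1.** Let $\mathcal C_j=\mathcal C\cap\ker F_j$, and let $\tau$ be the first $j$ with $\delta(\mathcal C_j)<d/\Lambda$. Conditionally on the past, Lemma 3 applies to $\mathcal C_j$ whenever $j<\tau$ and $j\le2d$.

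Apply Doob's $L^2$ maximal inequality to the centered decrements. With probability at least $1-2\Lambda^9/d$,
$$\big|\delta(\mathcal C_{j\wedge\tau})-\delta(\mathcal C)+(j\wedge\tau)\big|\le3d/\Lambda\qquad\text{for all }j\le2d.$$
Statistical dimensions are nonnegative, so this forces $\tau\le\delta(\mathcal C)+3d/\Lambda<\lfloor2d\rfloor$. Taking $j=\tau$ then gives $\tau\ge\delta(\mathcal C)-4d/\Lambda$.

For $j<\tau$ the cone $\mathcal C_j$ is nonzero, so $N(\mathcal C)\ge\tau$. The features after time $\tau$ are independent of $\mathcal C_\tau$. By Lemma 4, $N(\mathcal C)\le\tau+k$ except with additional probability $C\Lambda^{-1/30}$. The theorem follows with any $c<\zeta/600$. ∎

## B Proof of Theorem 2

The following lemma also allows auxiliary Gaussian coordinates, which Appendix C will need.

**Lemma 5 (Random features are regular).** *Under Assumption 1, $f$ is regular, with constants depending only on $\sigma,r_\pm,D$. The same holds after appending any number of independent standard Gaussian coordinates.*

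*Proof.* Write $f_a=\sigma_a(\bar x_a^\top w)$, where $\sigma_a(t)=y_a\sigma(\|x_a\|t)$. An appended coordinate has the same form, with $\sigma_a(t)=t$ and a new direction $\bar x_a$ orthogonal to all the others. Item 2 of Assumption 1 is preserved. By Hölder's inequality and Gershgorin's theorem,
$$\|G_{SS}\|\le\max_{a\in S}\sum_{b\in S}|G_{ab}|\le2s^{1-1/D}\qquad\text{for }|S|\le s.\tag{8}$$

*(R1).* The functions $\sigma_a$ grow at most linearly, uniformly in $a$, so the coordinates are uniformly sub-Gaussian. For the original coordinates, let $c_{a,k}$ be the orthonormal Hermite coefficients of $\sigma_a$, and let $E_k=\operatorname{diag}(c_{a,k})_a$. Then $K=\sum_kE_kG^{\circ k}E_k$, where $G^{\circ k}$ is the entrywise power.

Every term is positive semidefinite, and $G^{\circ k}\succeq I/2$ for $k\ge D$. Hence
$$K\succeq\tfrac12\Big(\min_a\sum_{k\ge D}c_{a,k}^2\Big)I.$$
The sum is positive because $\sigma$ is not a polynomial. It is continuous in $\|x_a\|\in[r_-,r_+]$, so it is bounded below. Appending Gaussian coordinates replaces $K$ by $K\oplus I$.

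*(R2).* Let $J$ be supported on $S$ with $|S|\le s$, and set $\eta=s^{-1/(4D)}$. Replace each step of $\sigma_a$ by a ramp of width $\eta$, and call the resulting feature vector $\tilde f$. Then $|f_a-\tilde f_a|\le e_a$, where $e_a$ is a sum of trapezoidal functions of $\bar x_a^\top w$ with $\mathbb Ee_a^2\le C\eta$. Both $\tilde f_a$ and $e_a$ are $C/\eta$-Lipschitz in $\bar x_a^\top w$.

By (8), the functions $\|J^{1/2}\tilde f\|$ and $\|e_S\|$ of $w$ are Lipschitz with constant
$$C\eta^{-1}s^{1/2-1/(2D)}=C\eta\sqrt s.$$
Moreover, $\big|\|J^{1/2}f\|-\|J^{1/2}\tilde f\|\big|\le\|e_S\|$ and $\mathbb E\|e_S\|^2\le C\eta s$. Gaussian concentration at deviation $\sqrt{\eta s}$ gives
$$\Big|\,\|J^{1/2}f\|-\sqrt{\operatorname{tr}KJ}\,\Big|\le C\sqrt{\eta s}$$
except with probability $4e^{-c/\eta}$. Since $\operatorname{tr}KJ\le Cs$, this yields $|f^\top Jf-\operatorname{tr}KJ|\le Cs^{1-1/(8D)}$. Thus (R2) holds with $\zeta=1/(9D)$. Bounded values of $s$ are absorbed by decreasing $\gamma$.

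*(R3).* We use a moment expansion of the kind introduced in [22]. Let $u$ be $s$-sparse, and let $D'=q^2D$. Let $\psi_a$ be the part of $\sigma_a$ of Hermite degree above $D'$. Then
$$f^\top u=P(w)+\sum_au_a\psi_a(\bar x_a^\top w),$$
where $P$ is the orthogonal projection of $f^\top u$ onto polynomials of degree at most $D'$. Hypercontractivity gives $\|P\|_{L^q}\le C_q\|u\|_K$ and $\|\psi_a\|_{L^{2q}}\le C_q$.

Let $\varepsilon=s^{-2/(qD)}/(2q)$. Each index $a$ has at most $\varepsilon^{-D}$ neighbors $b$ with $|G_{ab}|>\varepsilon$. Greedy coloring therefore splits the support of $u$ into at most $C_qs^{2/q}$ classes, within each of which $|G_{ab}|\le\varepsilon$ for $a\neq b$. Fix a class $S$ and expand
$$\mathbb E\Big(\sum_{a\in S}u_a\psi_a(\bar x_a^\top w)\Big)^q.$$

By Hölder's inequality, the terms in which every index is repeated contribute at most $C_q\|u_S\|^q$.

Now suppose an index $a$ occurs exactly once, and let $B$ be the set of the other indices in the term. Then $G_{BB}\succeq I/2$. The projection of $\bar x_a$ onto the span of $(\bar x_b)_{b\in B}$ therefore has length $\varrho\le\sqrt{2q}\,\varepsilon\le s^{-2/(qD)}$. By Mehler's formula, the conditional expectation of $\psi_a(\bar x_a^\top w)$ given $(\bar x_b^\top w)_{b\in B}$ has $L^2$ norm at most $C\varrho^{D'}\le Cs^{-2q}$. By Cauchy–Schwarz, all such terms together contribute at most $C_qs^{-2q}\|u_S\|_1^q\le C_q\|u_S\|^q$.

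Summing over the classes, the high-degree part has $L^q$ norm at most $C_q\sum_S\|u_S\|\le C_qs^{1/q}\|u\|$. Together with (R1), this proves (R3). ∎

By (1), $N_0=N(\mathcal C_y)$, and by definition $\delta_0=\delta(\mathcal C_y)$. Theorem 2 follows from Theorem 1 with $r=1$ at scale $d+1$, after adjusting the constants. ∎

## C Proof of Theorem 3

We turn the margin condition into a separation problem in a larger space, by approximating the Euclidean ball with a sum of random segments.

Let $W_\kappa=\max\{(g+\kappa\mathbf 1)^\top u:\ u\in\mathcal C_y,\ \|u\|_K\le1\}$, so that $\delta_\kappa=\mathbb EW_\kappa^2$. On the feasible set, $0\le\mathbf 1^\top u\le1/\kappa_\infty$, and the upper bound is attained. This and Jensen's inequality give
$$|W_{\kappa'}-W_\kappa|\le|\kappa'-\kappa|/\kappa_\infty\quad(\kappa'\in\mathbb R),\qquad \kappa/\kappa_\infty\le\sqrt{\delta_\kappa}.\tag{9}$$

Let $c_1<1$ be the exponent that Theorem 1 provides for the vectors of Lemma 5. Set
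$$M=\lceil d^{1+c_1/2}\rceil,\qquad\eta=d^{-c_1/8},\qquad\kappa_\pm=\kappa/(1\mp\eta).$$
Append $2M$ standard Gaussian coordinates to $f$, and define
$$\mathcal C_\pm=\Big\{(u,v,v')\in\mathbb R_+^{n+2M}:\ y^\top u=0,\ \ v_b+v_b'=\frac{\sqrt\pi\,\kappa_\pm}{M}\mathbf 1^\top u\ \text{ for all }b\le M\Big\}.$$
Each of these cones is defined by $M+1$ equations.

*The statistical dimensions.* Let $(g,h,h')$ be Gaussian with covariance $K\oplus I_{2M}$. For fixed $u$, the maximum of $h^\top v+h'^\top v'$ over feasible $(v,v')$ is $\kappa_\pm H\,\mathbf 1^\top u$, where
$$H=\frac{\sqrt\pi}{M}\sum_b\max(h_b,h_b'),\qquad\mathbb EH=1,\qquad\operatorname{Var}H\le C/M.$$
By (9), $\delta_{\kappa_\pm}=(1+O(\eta))\delta_\kappa$. Also by (9), every point of $\mathcal C_\pm$ satisfies
$$\|v\|^2+\|v'\|^2\le\pi\kappa_\pm^2(\mathbf 1^\top u)^2/M\le(Cd/M)\|u\|_K^2.$$
The maximum of $g^\top u+h^\top v+h'^\top v'$ over the unit ball of $\mathcal C_\pm$ therefore lies between $(1+Cd/M)^{-1/2}W_{\kappa_\pm H}$ and $W_{\kappa_\pm H}$. Another application of (9) gives $\delta(\mathcal C_\pm)=(1+O(\eta))\delta_\kappa$.

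If $A$ is large enough, Theorem 1 applies to $\mathcal C_\pm$ in dimension $n+2M$ at scale $2M$. Its error is $(2M)^{1-c_1}=O(\eta d)$. Hence, except with probability $O(\eta)$,
$$N(\mathcal C_\pm)=\delta_\kappa+O(\eta d)\le2d.\tag{10}$$

*Comparison with the margin.* Let $z_b,z_b'\in\mathbb R^N$ be the appended columns of the feature matrix. Consider the Minkowski sum of segments
$$\mathcal Z_N=\frac{\sqrt\pi}{M}\sum_{b\le M}[z_b,z_b'].$$
By construction, $N<N(\mathcal C_\pm)$ if and only if $-F_Nu\in\kappa_\pm\mathcal Z_N$ for some $u\in\mathcal C_y$ with $\mathbf 1^\top u=1$. Here $F_N$ is the original feature matrix.

The support function of $\mathcal Z_N$ at a unit vector $\theta$ is
$$\frac{\sqrt\pi}{2M}\sum_b\Big[(z_b+z_b')^\top\theta+\big|(z_b-z_b')^\top\theta\big|\Big],$$
which has mean one. By symmetrization and contraction, its largest deviation from one over the unit sphere has expectation at most $C\sqrt{N/M}$.

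Apply Markov's inequality at $N=\lceil2d\rceil$, and project onto the first coordinates for smaller $N$. Except with probability $O(\eta)$, every $\mathcal Z_N$ with $N\le2d$ contains the centered ball of radius $1-\eta$ and is contained in the one of radius $1+\eta$.

On this event and (10), identity (1) has two consequences.

- If $N<N(\mathcal C_-)$, then $\kappa_N\le\kappa_-(1+\eta)=\kappa$.
- If $N=N(\mathcal C_+)$, then $\kappa_N>\kappa_+(1-\eta)=\kappa$.

Thus $N(\mathcal C_-)\le N_\kappa\le N(\mathcal C_+)$, and (10) proves the theorem with any $c<c_1/8$. ∎

## D Proof of Proposition 1

The upper bound follows from $W_0\le\|g\|_\infty/\kappa_\infty$ and $\mathbb E\|g\|_\infty^2\le C\log n$.

For the lower bound, let $u^*$ attain $\kappa_\infty$. Split it by class as $u^*=u^++u^-$, so that each part has sum $1/2$. Write $g=g_0+\sqrt\gamma\,\xi$ as in Lemma 2, and let $e=\operatorname{sign}\xi$. With $\circ$ denoting the entrywise product, define
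$$v^\pm=u^\pm\circ(\mathbf 1+e),\qquad m_\pm=\mathbf 1^\top v^\pm,\qquad u=2m_-v^++2m_+v^-.$$
Then $u\in\mathcal C_y$, and independence between the two classes gives $\mathbb E\,g^\top u=\sqrt{2\gamma/\pi}$. Moreover,
$$u-u^*=u^*\circ e+(2m_--1)v^++(2m_+-1)v^-.$$
We have $\mathbb E\|u^*\circ e\|_K^2\le C\|u^*\|^2$, $\ \mathbb E(2m_\pm-1)^2\le4\|u^*\|^2$ and $\|v^\pm\|_K\le C$. By (R1), it follows that $\mathbb E\|u\|_K^2\le C\kappa_\infty^2$. Substituting $tu$ in (2) and optimizing over $t\ge0$ gives
$$\delta_0\ge\frac{(\mathbb E\,g^\top u)^2}{\mathbb E\|u\|_K^2}\ge c\,\kappa_\infty^{-2}.$$

For the last claim, let $u$ be uniform on $m$ points of each class. With equal norms, the constant Hermite term of $\|u\|_K^2$ is a multiple of $(y^\top u)^2=0$. By the row-sum bound in (8), the other terms sum to at most $Cm^{1-1/D}\|u\|^2\le Cm^{-1/D}$. ∎

## E Several Useful Facts

The following results can be found in Ledoux and Talagrand, *Probability in Banach Spaces*, and in Janson, *Gaussian Hilbert Spaces*.

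1. **Gaussian concentration.** If $h$ is $\ell$-Lipschitz and $\xi$ is standard Gaussian, then $\operatorname{Var}h(\xi)\le\ell^2$ and $\mathbb P(h(\xi)-\mathbb Eh(\xi)\ge t)\le e^{-t^2/(2\ell^2)}$.
2. **Sudakov's inequality.** A subset of $\mathcal T$ that is $\epsilon$-separated for $\|\cdot\|_K$ has log-cardinality at most $C\epsilon^{-2}(\mathbb E\sup_{u\in\mathcal T}g^\top u)^2$.
3. **Symmetrization and contraction.** For independent random vectors $z_i$ and independent uniform signs $e_i$,
$$\mathbb E\sup_{v\in\mathcal T}\Big|\sum_i\big(|z_i^\top v|-\mathbb E|z_i^\top v|\big)\Big|\le4\,\mathbb E\sup_{v\in\mathcal T}\Big|\sum_ie_iz_i^\top v\Big|.$$
4. **Hypercontractivity.** A polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\|P\|_{L^q}\le(q-1)^{k/2}\|P\|_{L^2}$ for $q\ge2$.
5. **Mehler's formula.** If $\xi,\xi'$ are standard and jointly Gaussian with correlation $\varrho$, and $h_k$ is the $k$-th Hermite polynomial, then $\mathbb E[h_k(\xi)\mid\xi']=\varrho^kh_k(\xi')$.
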